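# Sequential Outlier Removal in Non-Stationary Time Series: The Price of Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many outliers can be removed from a time series, while it is being recorded, so that the output is indistinguishable in total variation from an uncontaminated series. The mean is $\beta$-Hölder with $\beta>1/2$ and is observed at resolution $n$ over a horizon proportional to $n$. The errors are autoregressive of known order, with unknown coefficients and a smooth innovation density having more than four moments. The outliers are additive and non-random, and an initial period is free of them. For $\beta\ge1$ and no delay, the critical number of outliers is $n^{(4\beta-1)/(8\beta+4)}$. It is attained without knowledge of the innovation density if every outlier is either bounded or very large. If the density is known up to scale, the outliers may have any size, and we find the critical number for every delay. The order is exact for bounded score functions, and exact up to a factor $\sqrt{\log n}$ otherwise. In this model, working in real time costs a power of $n$ if and only if $\beta>1$.

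**Keywords:** Outlier removal, Non-stationary time series, Sequential procedures, Le Cam deficiency

**MSC Class:** 62M10, 62L10, 62B15, 62G35

## 1 Introduction

Sensor data usually pass through a cleaning step before they reach estimators, control charts or change point monitors designed for uncontaminated data. Often this step cannot wait, and the value for time $i$ has to be handed on at time $i$.

Heinrichs et al. (2025) developed a sequential outlier test for this situation, with the aim of protecting the later analysis from bias. They consider the model
$$X_i=\mu(\tfrac in)+\varepsilon_i+c_i, \tag{1}$$
where $\mu$ is smooth, the errors are stationary and $c_i\ne0$ marks an outlier. They predict $\mu$ by a one-sided local fit and compare the residuals with an extreme value quantile, calibrated on an initial period without outliers. The test is consistent against outliers that dominate the maximum of $n$ errors. Smaller outliers remain in the data, although a burst of them can distort a local average or trigger a change point alarm. It is therefore open whether, and for how many outliers, the later analysis can be protected.

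In this paper, we take that aim as a definition. A *cleaner* with delay $\Delta$ outputs $Y_i$ after seeing $X_1,\dots,X_{i+\Delta}$. It succeeds if the law of its output is close in total variation to that of an uncontaminated series with the same unknown mean and error law. Every test, confidence band and stopping rule can then be applied to the output as if there had been no outliers.

We study a $\beta$-Hölder mean with $\beta>1/2$ and autoregressive errors with a smooth innovation density. The critical number of outliers turns out to be
$$k_n^*(\Delta)=\min\{L_1,\ \Delta+L_2\}^{1/2},\qquad L_1=n^{1-\frac1{2\beta}},\quad L_2=n^{1-\frac{3}{4\beta+2}}. \tag{2}$$
Beyond this order, every cleaner fails with an error tending to one (Theorem 4). Below it, we construct successful cleaners in two settings (Theorem 5).

- The innovation density is unknown, $\Delta=0$, and every outlier is either bounded or at least $2n^{1/4}$ in size.
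- The density is known up to scale, and the delay and the sizes of the outliers are arbitrary. Here we lose a factor $\sqrt{\log n}$ if the score function is unbounded, as it is for normal errors.

The term $L_1$ restricts even a retrospective procedure and serves as our benchmark. The subject of the paper is the term $\Delta+L_2$, which is due to causality. The following heuristic explains it. A cleaner hides $k$ outliers by spreading them over $L\gg k^2$ time points. Without looking ahead, it can only spread them forward, so its output lags behind by $L$ steps. It must correct this lag with an estimated slope. With the optimal window length $m=n^{2\beta/(2\beta+1)}$, the slope has an error of order $m^{-3/2}$ per step, and the squared errors add up to $nL^2/m^3$. This is small precisely if $L\ll L_2$. Theorem 4 shows that no causal procedure, however nonlinear or randomized, escapes this restriction.

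Our cleaners rewrite all observations. They preserve the law of the series, and hence inference on its mean and its errors, but not the individual values. Our error model is also narrower than the mixing model of Heinrichs et al. (2025).

**Related Work.** The detection of additive outliers goes back to Fox (1972); see Chang et al. (1988) for iterative procedures and Burridge and Taylor (2006) for an extreme value approach. Recursive filter-cleaners were developed by Martin and Thomson (1982). Yang and Sandberg (2026) show that deleting contaminated observations need not restore consistency in dynamic models, even if their positions are known. Robust sequential methods, such as that of Tang et al. (2026), protect one particular analysis.

Our criterion is a causal version of the deficiency of Le Cam (1964). Sequential comparisons of experiments were studied by Greenshtein (1996) and Norberg (2002). Asymptotic equivalence for regression was established by Brown and Low (1996) and Grama and Nussbaum (2002), and Cai and Zhou (2009) reduce regression with unknown heavy-tailed errors to a Gaussian experiment by binned medians. These three results are retrospective and concern independent errors without additive outliers.

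Closest in spirit are the sampling correctors of Canonne et al. (2018) and the sample amplification of Axelrod et al. (2020, 2024). From the latter we borrow two devices, namely shuffling and resampling given a sufficient statistic. Moreover, $L_2=m/\sqrt{n/m}$ is their amplification rate for $m$ observations in dimension $n/m$. We are not aware of an earlier result on the effect of causality or delay on outlier removal in total variation.

## 2 Methodology

### 2.1 The General Cleaning Problem

We observe (1) for $i=1,\dots,N$, where $N=Tn$ for a fixed integer $T\ge2$. The sequence $(c_i)$ is non-random, vanishes for $i\le n$, and has at most $k=k_n\ge1$ non-zero entries at arbitrary positions.

A cleaner with delay $\Delta=\Delta_n\ge0$ is a family of measurable maps
$$Y_i=\Phi_i\big(X_1,\dots,X_{\min\{i+\Delta,N\}},U\big),\qquad n<i\le N,$$
where $U$ is independent of the data. Thus $\Delta=0$ means real time, and $\Delta\ge N$ means retrospective cleaning. The *error* of the cleaner is
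$$d_{TV}\Big(\mathcal L\big((Y_i)_{n<i\le N}\big),\ \mathcal L\big((\mu(\tfrac in)+\varepsilon_i)_{n<i\le N}\big)\Big). \tag{3}$$
It bounds the change in the level, power, coverage or run length distribution of any procedure applied to $Y$ in place of the uncontaminated series.

### 2.2 Mathematical Preliminaries

Fix $\beta>1/2$, $R>0$, $p\ge0$, $\rho>4$ and $C_0>0$, and put $r=\lceil\beta\rceil-1$.

**Assumption 1** *The function $\mu:\mathbb R\to\mathbb R$ satisfies $\|\mu^{(j)}\|_\infty\le R$ for $0\le j\le r$, and $|\mu^{(r)}(s)-\mu^{(r)}(t)|\le R|s-t|^{\beta-r}$.*

**Assumption 2** *The errors are the stationary solution of $\sum_{j=0}^p\alpha_j\varepsilon_{i-j}=\eta_i$, where the $\eta_i$ are i.i.d. with density $f$.*

*(i) The vector $\alpha$ lies in a given non-empty compact set $A$, on which $\alpha_0>0$ and $\sum_j\alpha_jz^j\neq0$ for $|z|\le1$.*

*(ii) The density $f$ lies in the class $\mathcal F$ of positive densities with mean $0$, variance $1$ and $\int|x|^\rho f(x)\,dx\le C_0$, whose score $\psi=-f'/f$ is twice continuously differentiable with $|\psi'|,|\psi''|\le C_0$. This class is non-empty.*

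**Remark 3** The smoothness assumed by Heinrichs et al. (2025) corresponds to $\beta=3$. For suitable $\rho$ and $C_0$, the class $\mathcal F$ contains the standardized normal and logistic densities and any given Student density with more than four degrees of freedom. The latter two have bounded scores. Densities with jumps are excluded. The scale of the errors is carried by $\alpha_0$.

We consider two minimax errors. In both, the infimum of (3) is taken over cleaners with delay $\Delta$, and the supremum over $\mu$, $\alpha$ and $(c_i)$.

- In $\mathcal E_n^f(k,\Delta)$, the density $f\in\mathcal F$ is fixed and known, and the outliers have arbitrary sizes.
- In $\mathcal E_n^{\mathcal F}(k,\Delta)$, the supremum also runs over $f\in\mathcal F$, and each $c_i$ satisfies $|c_i|\le C_0$ or $|c_i|\ge2n^{1/4}$.

### 2.3 Critical Numbers of Outliers

Recall $k_n^*(\Delta)$ from (2). All limits refer to $n\to\infty$.

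**Theorem 4** *Let Assumptions 1 and 2 be satisfied. If $k/k_n^*(\Delta)\to\infty$, then $\mathcal E_n^f(k,\Delta)\to1$ for every $f\in\mathcal F$, and $\mathcal E_n^{\mathcal F}(k,\Delta)\to1$. This remains true if $\alpha$ and $f$ are known and all outliers have the same sufficiently small, fixed height.*

**Theorem 5** *Let Assumptions 1 and 2 be satisfied.*

1. *If $k/k_n^*(0)\to0$, then $\mathcal E_n^{\mathcal F}(k,0)\to0$.*
2. *Let $f\in\mathcal F$ and $s_n=\min\{\|\psi\|_\infty,\sqrt{\log n}\}$. If $ks_n/k_n^*(\Delta)\to0$, then $\mathcal E_n^f(k,\Delta)\to0$.*

**Remark 6** We have $L_1\le L_2$ if and only if $\beta\le1$, and in this case $k_n^*$ does not depend on the delay. For $\beta>1$ there are three regimes:

| Delay | Order of $k_n^*(\Delta)$ | Case $\beta=3$ |
|---|---|---|
| $\Delta\le L_2$ | $n^{(4\beta-1)/(8\beta+4)}$ | $n^{11/28}$ for $\Delta\le n^{11/14}$ |
| $L_2\le\Delta\le L_1$ | $\sqrt\Delta$ | $\sqrt\Delta$ |
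| $\Delta\ge L_1$ | $n^{1/2-1/(4\beta)}$ | $n^{5/12}$ for $\Delta\ge n^{5/6}$ |

In particular, a bounded or logarithmic delay does not improve the order. We do not know whether the factor $\sqrt{\log n}$ can be removed for unbounded scores, nor whether a delay helps when $f$ is unknown.

**Remark 7** For unknown $f$, the restriction on the sizes cannot be dropped in general, even for $k=1$. Let $T\ge3$, $p=0$, $\alpha_0=1$, $\mu=0$, and let $C_0$ be large. Let $f_1$ be a standardized Student density with more than $\rho$ degrees of freedom, and choose $x_n$ with $n\int_{|x|>x_n}f_1=1/2$.

Multiply $f_1$ by a smooth symmetric factor that equals one on $[-x_n,x_n]$ and decays exponentially outside, and standardize the result to obtain $f_0\in\mathcal F$. The remaining tail mass is $O(f_1(x_n))=o(1/n)$, and the scale changes by $O(x_n^2/n)=o(n^{-1/2})$. Hence an $f_0$-sample is within $o(1)$ in total variation of an $f_1$-sample conditioned to have no exceedance of $x_n$ in absolute value. Moreover, the law of an exceedance changes by $o(1)$ if an independent $f_0$-variable is added to it.

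Thus an $f_1$-sample with no exceedance up to time $n$, and at most one afterwards, is within $o(1)$ of a mixture of $f_0$-samples with at most one outlier. Under $f_1$, a cleaner that succeeds for $f_0$ therefore outputs no exceedance with limiting probability at least $e^{-T/2}(T+1)/2$. This exceeds the correct value $e^{-(T-1)/2}$.

### 2.4 The Cleaning Procedure

Put $m=\lceil n^{2\beta/(2\beta+1)}\rceil$ and $v(x)=(1,x,\dots,x^r)^\top$. The procedure depends on a segment length $q$, a block length $L\le m/2$ which is a multiple of $q$, and a lag $D\in\{0,L\}$. Let
$$B=\lceil(N-n+m)/L\rceil,\qquad n_1=N-BL,\qquad t_b=n_1-D+(b-1)L\quad(1\le b\le B).$$

*Step 1: Whitening.* Estimate $\alpha$ by $\bar\alpha\in A$ from the first $\lfloor n/2\rfloor$ observations, as in Section 3.4. Put $W_i=\sum_j\bar\alpha_jX_{i-j}$. If $f$ is unknown, replace $W_i$ by an independent uniform variable on $[0,1]$ whenever one of $|X_i|,\dots,|X_{i-p}|$ exceeds $n^{1/4}$.

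*Step 2: One-sided fit.* For block $b$, put $v_i=v((i-t_b)/m)$. For a large constant $C_1$, let $\hat\theta_b$ minimize
$$\Big|\sum_{i=t_b-m+1}^{t_b}v_i\arctan(W_i-v_i^\top\theta)\Big|\quad\text{over }|\theta|\le C_1.$$
Define $z_f$ by $\mathbb E\arctan(\eta_1-z_f)=0$. Put $\hat\nu_i=v_i^\top\hat\theta_b-z_f$, and $e_s=W_{t_b+s}-\hat\nu_{t_b+s}$ for $s=1,\dots,L$.

*Step 3: Randomization.* Transform $e$ into $\tilde e\in\mathbb R^L$ by shuffling if $f$ is unknown, and by resampling if $f$ is known. Both are described below.

*Step 4: Output.* Put $\tilde W_{t_b+D+s}=\hat\nu_{t_b+D+s}+\tilde e_s$. Solve $\sum_j\bar\alpha_jY_{i-j}=\tilde W_i$ for $i>n_1$, starting from $Y_i=0$ for $i\le n_1$, and output $Y_i$ for $i>n$.

The delay is zero if $D=L$, and less than $L$ if $D=0$.

*Shuffling* cuts $e$ into $L/q$ consecutive segments and permutes them uniformly at random. The constant $z_f$ then cancels from the output, so no knowledge of $f$ is used.

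*Resampling* retains two statistics. The first carries the information on the mean:
$$S(e)=\sum_{s=1}^Lv(s/L)\chi(e_s),$$
where $\chi$ is $\psi$ clipped at $\pm C_2\sqrt{\log n}$ for a large constant $C_2$. The second carries the information on $\alpha$. For $x\in\mathbb R^q$, let $y$ solve $\sum_j\bar\alpha_jy_{i-j}=x_i$ with zero initial values, and put
$$g^0(x)=\sum_{i=1}^q\big\{(1/\bar\alpha_0,0,\dots,0)^\top-\psi(x_i)(y_i,\dots,y_{i-p})^\top\big\}.$$
Clip the arguments of $g^0$ at a high level depending only on $q$, and center the result. This gives a bounded Lipschitz function $g$ with $\mathbb Eg=0$ and $\mathbb E|g-g^0|^2\le1$ under $f^{\otimes q}$. The level can be chosen uniformly in $f$ and $\bar\alpha$, since $g^0$ grows at most quadratically and $\rho>4$. Let $G(e)$ be the sum of $g$ over the segments of $e$.

Now let $\mathcal N$ be the centered normal law on $\mathbb R^{p+1}$ with covariance $(L/q)I$. Draw $Z\sim\mathcal N$. Then draw $(\tilde e,\tilde Z)$ from $f^{\otimes L}\otimes\mathcal N$ conditionally on
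$$S(\tilde e)=S(e),\qquad G(\tilde e)+\tilde Z=G(e)+Z. \tag{4}$$
For shuffling, the second identity in (4) holds with $Z=\tilde Z=0$. In that case we let $\mathcal N$ be the point mass at zero and put $s_n=1$.

## 3 Proofs

Constants $C$ may change from line to line, and $C_q$ may also depend on $q$. They are uniform in $\mu$, $\alpha$ and $(c_i)$, and also in $f$ when $f$ is unknown. We write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $h$ is a metric, that $h^2$ is subadditive over products, and that $h^2\le d_{TV}\le\sqrt2h$.

Let $\eta$ have density $f$. Integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb E\psi(\eta)=0,\qquad\mathbb E\eta\psi(\eta)=1,\qquad\mathbb E\psi'(\eta)=\mathbb E\psi^2(\eta)\ge1.$$
Hence $|\psi(x)|\le C(1+|x|)$, and $f$ is bounded below on compact sets, uniformly over $\mathcal F$. By Taylor's formula,
$$|\log f(x-t)-\log f(x)-t\psi(x)|\le C_0t^2/2. \tag{5}$$
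Integrating (5) yields
$$\mathbb Ee^{t\psi(\eta)}\le e^{C_0t^2/2},\qquad\int\frac{f(x-t)^2}{f(x)}dx\le e^{3C_0t^2},\qquad h^2\big(f(\cdot-t),f\big)\le Ct^2. \tag{6}$$
Finally, solutions of the homogeneous autoregressive recursion decay geometrically, uniformly over $A$.

### 3.1 Proof of Theorem 4

Fix $f$, $\alpha$ and a sequence of cleaners. We show that a cleaner which does not spoil the one-sided prediction of the mean must reproduce short sums of its input. It then also reproduces a burst of small outliers.

*Choice of scales.* We use a block length $M$ and two offsets $u_1<u_2$, and put $L=u_2-u_1$. After passing to subsequences, one of the following cases applies.

(A) $k^2/L_1\to\infty$. Choose $M\le m$ with $L_1=o(M)$ and $M=o(k^2)$. Put $u_1=0$ and $u_2=M$.

(B) $k^2/(\Delta+L_2)\to\infty$ and $\Delta\le L_1$. Put $M=m$ and $u_1=\lceil m/3\rceil$. Choose $L\le m/3$ with $\Delta+L_2=o(L)$ and $L=o(k^2)$, which is possible because $L_1+L_2=o(m)$.

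*A random mean.* In this subsection, let $B=\lfloor(N-n-p)/M\rfloor$ and $t_b=n+p+(b-1)M$. Let $\varphi$ be smooth, supported in $[1/8,7/8]$ and equal to one on $[1/4,3/4]$. With independent uniform signs $\omega_b$, put
$$\mu(t)=\gamma\sum_{b=1}^B\omega_b\varphi\Big(\frac{nt-t_b}M\Big),\qquad\gamma=\gamma_0(M/n)^\beta.$$
For small $\gamma_0>0$, Assumption 1 holds. Put $\tau=\gamma\sqrt M$, and note that $\tau\le C$.

Let $W_i=\sum_j\alpha_jX_{i-j}$ and $\tilde W_i=\sum_j\alpha_jY_{i-j}$. Suppose for now that there are no outliers. Then $W_{t_b+s}=\omega_b\phi_s+\eta_{t_b+s}$ for $1\le s\le M$, where $|\phi_s|\le C\gamma$. For $M/4+p\le s\le3M/4$ we have $\phi_s=\gamma a$, with $a=\sum_j\alpha_j>0$. Define
$$\Lambda_{b,u}(w)=\frac12\sum_{s=1}^u\log\frac{f(w_{t_b+s}-\phi_s)}{f(w_{t_b+s}+\phi_s)},\qquad\pi_{b,u}=\tanh\Lambda_{b,u}(W),\qquad\tilde\pi_{b,u}=\tanh\Lambda_{b,u}(\tilde W).$$
Then $\pi_{b,u}$ is the posterior mean of $\omega_b$ given the data up to time $t_b+u$. By (5), the $s$-th term of $\Lambda_{b,u}(w)$ equals $\phi_s\psi(w_{t_b+s})+O(\gamma^2)$. Given $\omega$, the terms of $\Lambda_{b,u}(W)$ are independent, with mean and variance $O(\gamma^2)$. Since $\tau\le C$, it follows that
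$$\mathbb E\big(\Lambda_{b,u'}(W)-\Lambda_{b,u}(W)\big)^2\le C\gamma^2|u'-u|. \tag{7}$$

*One-sided predictions must agree.* Let $u\in\{u_1,u_2\}\setminus\{0\}$ and $\bar u=\min\{u+\Delta,M\}$. Put
$$V_u(w)=\sum_{b=1}^B\big(\omega_b-\tanh\Lambda_{b,u}(w)\big)^2,\qquad\bar V_u=\mathbb EV_u(W).$$
The summands of $V_u(W)$ are i.i.d., with variance at most $9\mathbb E\pi_{b,u}^2\le C\tau^2$. Hence
$$V_u(W)=\bar V_u+O_{\mathbb P}(\sqrt B\tau),\qquad\bar V_u-\bar V_{\bar u}=B\,\mathbb E(\pi_{1,\bar u}-\pi_{1,u})^2\le CB\gamma^2(\bar u-u), \tag{8}$$
and the first relation also holds for $\bar u$.

Let $\mathcal H_b$ be generated by $U$, by $\omega_1,\dots,\omega_{b-1}$ and by the data up to time $t_b+u+\Delta$. Then $\mathbb E[\omega_b|\mathcal H_b]=\pi_{b,\bar u}$. Because the cleaner has delay $\Delta$, the variable $x_b=\pi_{b,\bar u}-\tilde\pi_{b,u}$ is $\mathcal H_b$-measurable. Expanding the square gives
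$$V_u(\tilde W)=V_{\bar u}(W)+\sum_bx_b^2+2\sum_b(\omega_b-\pi_{b,\bar u})x_b.$$
By Hoeffding's lemma, applied successively in $b$,
$$\mathbb E\exp\Big(-\tfrac12\sum_b(\omega_b-\pi_{b,\bar u})x_b-\tfrac18\sum_bx_b^2\Big)\le1.$$
So the last term in the expansion is at least $-\frac12\sum_bx_b^2-O_{\mathbb P}(1)$. Together with (8), this yields
$$\frac1B\sum_b(\pi_{b,u}-\tilde\pi_{b,u})^2\le\frac4B\big(V_u(\tilde W)-\bar V_u\big)_++O_{\mathbb P}(\varrho_n),\qquad\varrho_n=\frac{\tau}{\sqrt B}+\frac1B+\gamma^2(\bar u-u). \tag{9}$$

We claim that $\varrho_n=o(L\gamma^2)$. In case (A), we have $\bar u=u$, $L\gamma^2=\tau^2$ and $B\tau^2\asymp(M/L_1)^{2\beta}\to\infty$. In case (B), we have $\tau\asymp1$, $\gamma^2\asymp1/m$ and $\varrho_n\le C(L_2+\Delta)/m$. The claim follows in both cases.

Choose $A_n\to\infty$ so slowly that $A_n\varrho_n=o(L\gamma^2)$. Let $\mathcal A(w)$ be the event that $V_u(w)\le\bar V_u+A_n\sqrt B\tau$ for all $u\in\{u_1,u_2\}\setminus\{0\}$. By (8), $\mathbb P(\mathcal A(W))\to1$.

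Let $J$ be an independent uniform block index. By (9) and Markov's inequality applied to $J$,
$$1_{\mathcal A(\tilde W)}|\pi_{J,u}-\tilde\pi_{J,u}|=o_{\mathbb P}(\gamma\sqrt L).$$
Since $\Lambda_{J,u}(W)=O_{\mathbb P}(1)$ and $\gamma\sqrt L\le C$, we may invert the hyperbolic tangent. For the statistic
$$\Gamma(w)=\frac{\Lambda_{J,u_2}(w)-\Lambda_{J,u_1}(w)}{\gamma\sqrt L}$$
we obtain
$$1_{\mathcal A(\tilde W)}\big(\Gamma(\tilde W)-\Gamma(W)\big)=o_{\mathbb P}(1). \tag{10}$$

*A burst of outliers.* In both cases, the set $(u_1,u_2]\cap[M/4+p,3M/4]$ contains at least $L/C$ disjoint runs of $p+1$ consecutive integers. Fix a large constant $K$. In block $J$, place an outlier of height $c_*$ at the start of each run, independently with probability $K/\sqrt L$. Such an outlier shifts $W$ by $c_*\alpha$ on its run and nowhere else. We fix $c_*\in(0,C_0]$ so small that
$$\sum_j\mathbb E\psi(\eta+c_*\alpha_j)=c_*a\,\mathbb E\psi'(\eta)+O(c_*^2)>0.$$

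By (6), the likelihood ratio of $(\omega,J,X,U)$ with respect to the model without outliers has second moment at most $(1+CK^2/L)^L\le e^{CK^2}$. Therefore (10) remains true in the presence of these outliers.

Each outlier raises the mean of $\gamma\sqrt L\,\Gamma(W)$ by at least $\gamma/C$, and different runs are independent. Hence, given $(\omega,J)$, the contaminated $\Gamma(W)$ has mean at least $\kappa K-C$ and variance at most $C$. Here $\kappa>0$ and $C$ do not depend on $K$. Without outliers, $\mathbb E\Gamma(W)^2\le C$ by (7).

Consider the event $\mathcal A(w)\cap\{\Gamma(w)\le\kappa K/2\}$, which depends only on $w$ and $(\omega,J)$. For an uncontaminated series, it has probability at least $1-C/K^2-o(1)$. For the output of the cleaner, it has probability at most $C/K^2+o(1)$ by (10). The expected number of outliers is at most $K\sqrt L=o(k)$, so their number exceeds $k$ with probability $o(1)$. Averaging over $\omega$, $J$ and the outliers shows that the worst-case error is at least $1-C/K^2-o(1)$. Letting $K\to\infty$ finishes the proof. ∎

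### 3.2 Proof of Theorem 5

We use the following form of a classical criterion of Kabanov et al. (1986).

**Lemma 8** *Let $(\mathcal G_b)_{0\le b\le B}$ be a filtration generated by random vectors. Let $V_b$ be $\mathcal G_b$-measurable with conditional law $P_b$ given $\mathcal G_{b-1}$, and let $P^\circ$ be a non-random law. All of these may depend on $n$. If $\mathbb E\sum_bh^2(P_b,P^\circ)\to0$, there are laws $\mathbb Q$ with $d_{TV}(\mathbb P,\mathbb Q)\to0$, under which each $V_b$ has law $P^\circ$ and is independent of $\mathcal G_{b-1}$.*

*Proof.* At stage $b$, draw $V_b$ from $P^\circ$, and draw the other new variables from their $\mathbb P$-conditional law given $\mathcal G_{b-1}$ and $V_b$. This defines $\mathbb Q$. Let $(1+x_b)^2$, with $x_b\ge-1$, be the density at $V_b$ of the absolutely continuous part of $P^\circ$ with respect to $P_b$. With $h_b=h(P_b,P^\circ)$, we have
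$$\mathbb E[x_b|\mathcal G_{b-1}]=-h_b^2,\qquad\mathbb E[x_b^2|\mathcal G_{b-1}]\le2h_b^2.$$
Hence $\sum_bx_b$ and $\sum_bx_b^2$ tend to zero in probability, and $\prod_b(1+x_b)^2\to1$ in probability. It remains to note that $d_{TV}(\mathbb P,\mathbb Q)\le\mathbb E\big(1-\prod_b(1+x_b)^2\big)_+$. ∎

*Tuning.* Put $\Delta=0$ for the first part of the theorem. Fix $q$, and choose $L$ with
$$k^2s_n^2=o(L),\qquad L=o\big(\min\{L_1,\Delta+L_2\}\big).$$
Take $D=0$ if $L\le\Delta$, and $D=L$ otherwise. The cleaner then has delay at most $\Delta$, and
$$\frac{ks_n}{\sqrt L}+n\Big(\frac Ln\Big)^{2\beta}+1_{\{D=L\}}\frac{nL^2}{m^3}+\frac n{m^2}\longrightarrow0. \tag{11}$$
We show that the limit superior of its worst-case error tends to zero as $q\to\infty$.

*Reductions.* Since $\rho>4$, we have $\max_{i\le N}|\varepsilon_i|\le n^{1/4}/2$ with probability tending to one. For unknown $f$, we may therefore assume that the replacements in Step 1 are triggered exactly by the indices with $|c_i|\ge2n^{1/4}$.

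Put $n_0=n-3m$. Steps 2 to 4 use $W_i$ only for $i>n_0$. We condition on $(\varepsilon_i)_{i\le n_0}$, which fixes $\bar\alpha$. By Proposition 10, outside an event whose probability is small for large $K$,
$$|\bar\alpha-\alpha|\le K/\sqrt n,\qquad|\varepsilon_{n_0}|+\dots+|\varepsilon_{n_0-p}|\le K.$$
We assume these bounds and let constants depend on $K$.

Let $\mathbb P^*$ be the true conditional law. Let $\mathbb P$ be the law under which the errors after time $n_0$ follow the recursion with $\bar\alpha$ in place of $\alpha$. Until the last step we work under $\mathbb P$, and we write $\eta_i=\sum_j\bar\alpha_j\varepsilon_{i-j}$ and $\nu_i=\sum_j\bar\alpha_j\mu((i-j)/n)$. Then $W_i=\nu_i+\eta_i$, except at no more than $(p+1)k$ fixed indices, which we call exceptional.

*The output innovations are almost i.i.d.* Put $\tilde\eta_i=\tilde W_i-\nu_i$. For block $b$ and $1\le s\le L$, define
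$$\eta^{(b)}_s=\eta_{t_b+s},\qquad\tilde\eta^{(b)}_s=\tilde\eta_{t_b+D+s},\qquad\delta_s=(\nu-\hat\nu)_{t_b+s},\qquad\delta'_s=(\nu-\hat\nu)_{t_b+D+s}.$$
Then $\tilde e=\tilde\eta^{(b)}+\delta'$, and $e=\eta^{(b)}+\delta$ except at the $k_b$ exceptional indices of the block. Let $\mathcal G_b$ contain all input up to time $t_b+L$ and all randomizations of the first $b$ blocks. The vectors $\delta$ and $\delta'$ are bounded and $\mathcal G_{b-1}$-measurable.

Let $\theta_b$ be as in Proposition 11, and put $\zeta_b=|\hat\theta_b-\theta_b|$. For resampling, let $d_s=v_{t_b+s}^\top(\theta_b-\hat\theta_b)$. For shuffling, let $d_s=v_{t_b}^\top(\theta_b-\hat\theta_b)$ for all $s$. By Proposition 11, $\mathbb E\zeta_b^4\le Cm^{-2}$, $|d_s|\le C\zeta_b$, and
$$|\delta_s-d_s|+|\delta'_s-d_s|\le C\epsilon_b,\qquad\epsilon_b=(L/n)^\beta+1_{\{D=L\}}\zeta_bL/m. \tag{12}$$

By (6), replacing $\delta$ by $d$ in the input, and $\delta'$ by $d$ in the target, costs at most $CL\epsilon_b^2$ in $h^2$. For unknown $f$, an exceptional $e_s$ is a bounded shift of an innovation or of a uniform variable, so the $\chi^2$-condition of Proposition 9 holds. Let $P_b$ be the conditional law of $V_b=(\tilde\eta^{(b)},\tilde Z_b)$ given $\mathcal G_{b-1}$. Proposition 9 gives
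$$h^2\big(P_b,f^{\otimes L}\otimes\mathcal N\big)\le C_q\Big(\frac{k_bs_n}{\sqrt L}+L\epsilon_b^2+L\zeta_b^4+\frac L{n^2}\Big).$$
By (11), the expected sum over $b$ tends to zero. Let $\mathbb Q$ be the law from Lemma 8. Under $\mathbb Q$, the $\tilde\eta_i$ are i.i.d. with density $f$. Statements that hold in probability carry over between $\mathbb P$ and $\mathbb Q$.

*Likelihood ratios.* The output errors $\tilde\varepsilon_i=Y_i-\mu(i/n)$ satisfy $\sum_j\bar\alpha_j\tilde\varepsilon_{i-j}=\tilde\eta_i$ for $i>n_1$, with bounded non-random initial values. Let $\Pi$ and $\Pi^*$ be the laws of the autoregressions on $(n_1,N]$ with these initial values and with coefficients $\bar\alpha$ and $\alpha$, respectively. Under $\mathbb Q$, $\tilde\varepsilon$ has law $\Pi$. We have to show that its law under $\mathbb P^*$ is close to $\Pi^*$. Put
$$\mathcal R=\frac{d\mathbb P^*}{d\mathbb P},\qquad\tilde{\mathcal R}=\frac{d\Pi^*}{d\Pi}(\tilde\varepsilon).$$

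We use the usual expansion of the autoregressive likelihood (cf. Kreiss, 1987). With $E_i=(\varepsilon_i,\dots,\varepsilon_{i-p})^\top$, the $i$-th term of the log-likelihood is $\log\alpha_0+\log f(\alpha^\top E_i)$. Its gradient at $\bar\alpha$ is the martingale difference
$$\xi_i=(1/\bar\alpha_0,0,\dots,0)^\top-\psi(\eta_i)E_i.$$
Its third derivatives are bounded by $C(1+|E_i|^3)$. The average of the Hessians has variance $O(1/n)$, since $\psi'$ is bounded, fourth moments exist and the dependence decays geometrically. The same holds for the output under $\mathbb Q$, with scores $\tilde\xi_i$ and the same stationary mean of the Hessian. The two time ranges differ by $O(m)=o(n)$ points. Hence
$$\log\mathcal R-\log\tilde{\mathcal R}=(\alpha-\bar\alpha)^\top\Big(\sum_i\xi_i-\sum_i\tilde\xi_i\Big)+o_{\mathbb P}(1). \tag{13}$$
A second-order expansion at $\alpha$ shows that $|\log\mathcal R|$ has bounded expectation under $\mathbb P^*$, and that $|\log\tilde{\mathcal R}|$ has bounded expectation under $\Pi^*$. These bounds do not depend on $q$.

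*The score is passed on.* On a segment, the sum of the $\xi_i$ differs from $g^0$ only through the geometrically decaying effect of the initial values. The difference has conditional mean zero, and its second moment is bounded independently of $q$. By the choice of $g$,
$$\mathbb E\Big|\sum_i\xi_i-\sum_bG(\eta^{(b)})\Big|^2\le C(n/q+m), \tag{14}$$
and the same bound holds for $\tilde\xi_i$ and $\tilde\eta^{(b)}$ under $\mathbb Q$. The sums $\sum_bZ_b$ and $\sum_b\tilde Z_b$ have second moments at most $Cn/q$, under $\mathbb P$ and $\mathbb Q$ respectively.

Since $g$ is bounded and Lipschitz, (11) and (12) give
$$\sum_b|G(e)-G(\eta^{(b)}+\delta)|\le C_qk=o(\sqrt n),\qquad\sum_b|G(\tilde e)-G(\tilde\eta^{(b)}+\delta)|\le C_qL\sum_b\epsilon_b=o_{\mathbb P}(\sqrt n).$$
Next, put $H(x,\delta)=G(x+\delta)-G(x)-\int G(y+\delta)f^{\otimes L}(y)\,dy$. The sum $\sum_bH(\eta^{(b)},\delta)$ is a martingale under $\mathbb P$, and $\sum_bH(\tilde\eta^{(b)},\delta)$ is a martingale under $\mathbb Q$. Both have predictable variation at most $C_q\sum_b\sum_s\delta_s^2=O_{\mathbb P}(n/m)$, so both are $o_{\mathbb P}(\sqrt n)$. The centering integrals in the two sums coincide. Thus (4) yields
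$$\sum_bG(\eta^{(b)})-\sum_bG(\tilde\eta^{(b)})=\sum_b(\tilde Z_b-Z_b)+o_{\mathbb P}(\sqrt n).$$
Combining this with (13) and (14), we find
$$\limsup_{n\to\infty}\mathbb E\min\{1,|\log\mathcal R-\log\tilde{\mathcal R}|\}\le Cq^{-1/2}. \tag{15}$$

*Conclusion.* For every Borel set $F$,
$$\mathbb P^*(\tilde\varepsilon\in F)-\Pi^*(F)=\mathbb E_{\mathbb P}[\mathcal R1_F(\tilde\varepsilon)]-\mathbb E_{\mathbb Q}[\tilde{\mathcal R}1_F(\tilde\varepsilon)].$$
Truncating both likelihood ratios at $t>1$ bounds the absolute value of this difference by
$$\frac C{\log t}+t\,d_{TV}(\mathbb P,\mathbb Q)+t\,\mathbb E\min\{1,|\log\mathcal R-\log\tilde{\mathcal R}|\}.$$
By (15), its limit superior is arbitrarily small if we choose first $K$, then $t$, then $q$. Since $\Pi^*$ does not depend on the variables on which we conditioned, the same is true unconditionally.

It remains to compare $\Pi^*$ with the stationary law on $(n,N]$. Driven by the same innovations after time $n_1$, the two processes differ by a solution $(y_i)$ of the homogeneous recursion that is independent of these innovations. Adding $y_i1_{\{i>n\}}$ to the process amounts to shifting the innovations at times $n+1,\dots,n+p$. As $n-n_1\ge m$, these shifts are exponentially small in $m$, in expectation. By (6), the total variation distance on $(n,N]$ tends to zero. ∎

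### 3.3 Shuffling and Resampling

For $d\in\mathbb R^L$, let $P_d=\bigotimes_sf(\cdot-d_s)$.

**Proposition 9** *Let $|d|_\infty\le C$. Let $e$ have independent coordinates with Lebesgue densities, which equal $f(\cdot-d_s)$ except at $k'$ indices, where $k's_n=o(\sqrt L)$.*

*(a) If $d$ is constant and the exceptional coordinates have bounded $\chi^2$-divergence from $f(\cdot-d_s)$, then shuffling satisfies $d_{TV}(\mathcal L(\tilde e),P_d)\le C_qk'/\sqrt L$.*

*(b) If $d_s$ is a polynomial in $s$ of degree at most $r$, then resampling satisfies*
$$h^2\big(\mathcal L(\tilde e,\tilde Z),P_d\otimes\mathcal N\big)\le C_q\big(k's_n/\sqrt L+L|d|_\infty^4+L/n^2\big).$$

*Proof.* (a) Replace the segments that contain exceptional coordinates by regular segments, one at a time. Condition on the positions and values of the other exceptional segments. The segment in question then occupies a uniform position among at least $L/q-k'$ slots, and the other slots hold i.i.d. regular segments. The likelihood ratio with respect to a regular filling is an average of at least $L/q-k'$ i.i.d. variables with mean one and variance at most $C_q$. So each replacement costs at most $C_q/\sqrt L$ in total variation. Once all segments are regular, shuffling preserves their joint law.

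(b) First let $k'=0$. Let $f^t$ be the density proportional to $fe^{t\chi}$. The density of $\bigotimes_sf^{d_s}$ with respect to $f^{\otimes L}$ is a function of $S$. Hence resampling maps $\bigotimes_sf^{d_s}$ exactly to $(\bigotimes_sf^{d_s})\otimes\mathcal N$. By (5), for bounded $t$,
$$\big|\sqrt{f(\cdot-t)}-\sqrt{fe^{t\chi}}\big|\le C\big(|t|\,|\psi-\chi|+t^2\big)e^{|t\psi|/2}\sqrt f.$$
By (6), $\mathbb E(\psi-\chi)^4(\eta)\le n^{-2}$ if $C_2$ is large. Normalizing $fe^{t\chi}$ at most doubles the $L^2$-distance of the square roots. Therefore
$$h^2\big(f(\cdot-t),f^t\big)\le C(t^2/n+t^4)\le C(t^4+n^{-2}).$$
The claim for $k'=0$ follows from subadditivity and the triangle inequality.

For $k'\ge1$, it suffices to show that replacing the exceptional coordinates by regular ones changes the law of $(S(e),G(e)+Z)$ by at most $C_qk's_n/\sqrt L$ in total variation.

Since $\mathbb E\psi'(\eta)>0$, there is a compact interval $I$ on which $\psi'$ is positive. For large $n$, we have $\chi=\psi$ on $I$. Fix a density with a smooth square root, supported in the middle third of $\psi(I)$. The densities $f(\cdot-d_s)$ are uniformly bounded below on $I$. Hence each regular $e_s$ can be generated so that, with a fixed positive probability, it equals $\psi^{-1}(U_s)$ with $U_s$ drawn from this density. Let $\mathcal S$ be the set of regular indices for which this happens. By Chebyshev's inequality, outside an event of probability $C/L$, the matrix
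$$\Sigma=\sum_{s\in\mathcal S}v(s/L)v(s/L)^\top$$
has smallest eigenvalue at least $L/C$.

Condition on such a set $\mathcal S$, on the regular coordinates outside $\mathcal S$, and on both versions of the exceptional coordinates. Passing from the regular to the exceptional versions changes $S$ by a fixed vector $w$ with $|w|\le Ck's_n$. It changes $G$ by at most $C_qk'$. For $s\in\mathcal S$, shift $U_s$ by
$$u_s=-v(s/L)^\top\Sigma^{-1}w.$$
As $|u_s|\le C|w|/L\to0$, the shifted values stay in $\psi(I)$. The shift restores $S$ exactly, and it costs at most $C(\sum_su_s^2)^{1/2}\le C|w|/\sqrt L$ in total variation. It changes $G$ by at most $C_q\sum_s|u_s|\le C_q|w|$. The total change of $G$ is absorbed by the normal vector $Z$, at a cost of at most $C_q(k'+|w|)/\sqrt L$. ∎

### 3.4 Estimation of the Coefficients and the Mean

Following Hall and Van Keilegom (2003), we estimate $\alpha$ from differences. Let $\hat V(j)$ be the average of $(X_i-X_{i-j})^2/2$ over $j<i\le\lfloor n/2\rfloor$, and let $j_n=\lceil\log^2n\rceil$. Estimate the autocovariance at lag $j\le p$ by $\hat V(j_n)-\hat V(j)$. Solve the Yule–Walker equations for the coefficients and the innovation scale, and let $\bar\alpha$ be a nearest point of $A$ to the resulting vector. If the equations have no admissible solution, let $\bar\alpha$ be a fixed point of $A$.

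**Proposition 10** *Under Assumptions 1 and 2, $\bar\alpha-\alpha=O_{\mathbb P}(n^{-1/2})$, uniformly in $\mu$, $\alpha$ and $f$.*

*Proof.* At lags up to $j_n$, the differences of the mean are $O((j_n/n)^{\min\{\beta,1\}})=o(n^{-1/2})$. The sample autocovariances of $(\varepsilon_i)$ have variance $O(1/n)$, uniformly over these lags, and the true autocovariance at lag $j_n$ is $o(n^{-1/2})$. So the estimated autocovariances are $\sqrt n$-consistent. The Yule–Walker solution is Lipschitz in a neighbourhood of the compact set of true autocovariance vectors, and the projection onto $A$ at most doubles the error. ∎

**Proposition 11** *Under the law $\mathbb P$ of Section 3.2, there are non-random vectors $\theta_b$ such that $\mathbb E|\hat\theta_b-\theta_b|^4\le Cm^{-2}$ and*
$$\nu_i-\hat\nu_i=v_i^\top(\theta_b-\hat\theta_b)+O\big((L/n)^\beta\big),\qquad t_b<i\le t_b+2L.$$

*Proof.* The function $t\mapsto\sum_j\bar\alpha_j\mu(t-j/n)$ satisfies Assumption 1 with a larger constant. Define $\theta_b$ by requiring that $v_i^\top\theta_b-z_f$ is its Taylor polynomial of degree $r$ at $t_b/n$, evaluated at $i/n$. This gives the displayed formula. Since $\eta$ has variance one, $z_f$ is bounded, so that $|\theta_b|\le C_1$ for large $C_1$.

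Let $M(\theta)$ be the sum in Step 2, divided by $m$, and put
$$M^0(\theta)=\frac1m\sum_{i=t_b-m+1}^{t_b}v_i\arctan\big(\eta_i-z_f+v_i^\top(\theta_b-\theta)\big).$$
The arctangent is bounded and Lipschitz, and $k\le\sqrt m$. Hence
$$\sup_\theta|M(\theta)-M^0(\theta)|\le C\big((m/n)^\beta+k/m\big)\le Cm^{-1/2}.$$
The function $x\mapsto\mathbb E\arctan(\eta-z_f+x)$ vanishes at zero, and its derivative is bounded below on bounded sets. Therefore $\mathbb EM^0(\theta_b)=0$ and $(\theta_b-\theta)^\top\mathbb EM^0(\theta)\ge|\theta-\theta_b|^2/C$ for $|\theta|\le C_1$. Since $|M(\hat\theta_b)|\le|M(\theta_b)|$, it follows that
$$|\hat\theta_b-\theta_b|\le C\sup_{|\theta|\le C_1}|M^0(\theta)-\mathbb EM^0(\theta)|+Cm^{-1/2}.$$
Each partial derivative of $M^0-\mathbb EM^0$ of order at most $r+1$ is an average of $m$ independent, centered and bounded variables. Its fourth moment is therefore $O(m^{-2})$. By Sobolev's inequality on the ball $|\theta|\le C_1$, the same bound holds for the supremum. ∎
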